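\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Least cores and nucleoli of large energy communities\\ with uncertain loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy sharing games with an aggregator are studied for prosumers of bounded size with arbitrary nonconvex daily problems, admission fees and a linear reward for shared energy. The loads are subject to small independent errors with symmetric log-concave distributions. A sufficiently large community is shown to satisfy the defining inequality of big-boss games, up to a small loss per prosumer and a set of exceptional prosumers whose number is bounded independently of the size of the community. This holds for expected benefits, also with investments, and without investments it holds with high probability for the benefits realized over logarithmically many days. If all but boundedly many marginal contributions are above a positive threshold, then the least core value and, in the balanced case, the nucleolus are determined exactly by linearly many coalitions, and the nucleolus gives the aggregator asymptotically one half of the benefit. If the least core value is also above a threshold, the whole least core is described exactly, and the nucleolus gives all but boundedly many prosumers exactly half of their marginal contribution.
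\end{abstract}

\section{Introduction}

In an \emph{energy community}, neighbouring prosumers (the \emph{users}) exchange energy through an \emph{aggregator} and are rewarded for the amount they share. \citet{BFFPP25} model the division of the benefit as the \emph{Energy Sharing Game} (ESG). The aggregator is a veto player, users may pay admission fees, and the worth of a coalition is the optimal value of a problem that may contain integer variables. For balanced games they express the least core value as a minimum over exponentially many coalitions. For unbalanced games, and for the minimum share of the aggregator, they obtain bounds and conditions for their tightness. Allocations in the least core are computed by row generation \citep{FBFPP25}, with no polynomial bound on the number of coalitions examined.

Two findings of \citet{BFFPP25} point in opposite directions. An ESG is a big-boss game only in special situations, so the closed formulas of \citet{MNPT88} for the core and the nucleolus are not available. Yet, in all their tests on replicated communities, the coalitions that leave out a single user were enough to obtain the least core value. This raises the question of whether typical large communities have a simple structure. Size alone does not provide it: with identical on/off devices, the nucleolus gives the aggregator either one third of the benefit or all of it, according to the parity of the number $n$ of users (Example~\ref{ex:parity}).

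This paper shows that size together with a little uncertainty does provide it. As in smoothed analysis \citep{ST04}, the data of the users are arbitrary and their loads are then perturbed by independent, bounded, symmetric log-concave errors. We require that users have bounded size, that the reward is linear, and that operation on different days is not linked. No convexity, differentiability or similarity of the users is assumed. Let $m$ be the number of time steps in a day and $\eta$ a tolerance. The results are the following.
\begin{enumerate}[a)]
\item If the standard deviation of the total error exceeds a polynomial in $m$ and $1/\eta$, then the big-boss inequality holds up to $\eta$ per user, outside a set of $O(m^{3/2}\eta^{-1}\log(2m/\eta))$ users. This is true for expected benefits, and with high probability for realized ones once the number of days is at least of order $\log n$ (Theorem~\ref{t:main}). For expected benefits it remains true with investments, under a larger threshold and provided that the total errors at different times have comparable size (Theorem~\ref{t:invest}).
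\item Suppose in addition that all but boundedly many marginal contributions are at least $4\eta$. Then the least core value, balanced or not, is given exactly by the leave-one-out coalitions and a game with boundedly many players. If it is at least $2\eta$, the least core is the product of a box and a polytope of bounded dimension (Theorem~\ref{t:lc}).
\item If such a game is balanced, its nucleolus is determined exactly by $O(n)$ coalitions and gives the aggregator half of the benefit up to $O(\eta n)$. If the least core value is at least $\eta$, all but boundedly many users receive exactly half of their marginal contribution (Theorems~\ref{t:nuc} and~\ref{t:agg}).
\end{enumerate}
These are results about the limit of large communities: the thresholds that we prove are far beyond the size of existing ones.

The closest earlier result is due to \citet{EMS99}, who identify the asymptotic nucleolus of a monopolistic market with a centre of symmetry in its core. They need a continuum of traders of finitely many types and a concave differentiable worth. The agreement of marginal contributions with competitive profits is the no-surplus condition of \citet{Os80}. Without convexity, the theory of large games provides approximate cores \citep{SS66,St69,WZ87}. Their total error is as large as the payoff of a user, so they determine neither the least core value nor the nucleolus. Uncertain demand or supply is used to stabilize prices in large auctions by \citet{Sw01}, \citet{FILRS16} and \citet{CT16}, and we borrow this idea. For inflexible consumers, \citet{EK26} compare marginal contributions with marginal prices.

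With nonconvex users stable prices are not enough, because a user can also be valuable by closing the duality gap. The main step of our proof shows that only boundedly many users can be valuable in this way. It adapts to optimal solutions the lexicographic argument that \citet{GMR10} devised for the cardinalities of sumsets.

After the preliminaries of Section~\ref{s:prel}, the model is given in Section~\ref{s:model}. Section~\ref{s:marg} compares marginal contributions with competitive profits, and Section~\ref{s:struct} derives the structure of large communities. Section~\ref{s:lc} turns it into formulas for the least core and the nucleolus. The consequences for the aggregator and for computation are drawn in Sections~\ref{s:agg} and~\ref{s:algo}.

\section{Preliminaries}\label{s:prel}

We consider transferable utility games $(N,v)$ with $N=U\cup\{a\}$, $|U|=n$ and $v(S)=0$ whenever $a\notin S$. Braces around singletons are often omitted, $x(S)$ stands for $\sum_{i\in S}x_i$, and $t_+=\max\{t,0\}$. The \emph{contribution} of $T\subseteq U$ and the \emph{marginal contribution} of $i\in U$ are
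\[
g(T)=v(N)-v(N\setminus T),\qquad \mu_i=g(\{i\}).
\]
An efficient allocation is identified with the vector $x\in\R^U$ of the users' payoffs, so that $x_a=v(N)-x(U)$. The proper coalitions are the sets $T$ and $N\setminus T$ with $\emptyset\ne T\subseteq U$. Hence the \emph{strong $\eps$-core}, where each of them gets at least its worth plus $\eps$, is
\begin{equation}\label{e:core}
C_\eps(v)=\{x\in\R^U:\ \eps\le x(T)\le g(T)-\eps\quad\forall\,\emptyset\ne T\subseteq U\}.
\end{equation}
The \emph{least core value} $\eps^*$ is the largest $\eps$ for which this set is nonempty, $C_{\eps^*}(v)$ is the \emph{least core}, and the game is \emph{balanced} if $\eps^*\ge0$. A monotonic game is a \emph{big-boss game} if $g(T)\ge\mu(T)$ for all $T\subseteq U$ \citep{MNPT88}. In auction theory this inequality says that the users are substitutes \citep{BO02}. We need the following relaxation of it.

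\begin{definition}
Given $\eta\ge0$ and $K\subseteq U$, the game is an \emph{$(\eta,K)$-big-boss game} if
\begin{equation}\label{e:bb}
g(T)\ge g(T\cap K)+\sum_{i\in T\setminus K}(\mu_i-\eta)\qquad\forall\,T\subseteq U.
\end{equation}
\end{definition}

The following known facts will be used.
\begin{enumerate}[(F1)]
\item The \emph{nucleolus} $\nu$ of a balanced game lies in the least core and in the prekernel. The latter means that, for any two players $i$ and $j$, the maximum of $v(S)-\nu(S)$ over the coalitions containing $i$ but not $j$ is unchanged if $i$ and $j$ are exchanged \citep{Sc69,MPS79}.
\item (Shapley--Folkman) Given finitely many sets $F_i\subset\R^r$, each point of $\sum_i\operatorname{conv}F_i$ is a sum of points $x_i\in\operatorname{conv}F_i$ such that $x_i\in F_i$ for all but at most $r$ indices \citep{St69}.
\item (Loomis--Whitney) If $Y$ is a finite set of tuples $(y_0,\dots,y_k)$ and $Y_{-j}$ is its image under deletion of entry $j$, then $|Y|^k\le\prod_{j=0}^k|Y_{-j}|$ \citep[see][Lemma 3.1]{GMR10}.
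\item A sum of independent real random variables with log-concave densities has a log-concave density. Such a density is unimodal and at most the reciprocal of its standard deviation \citep[Section 5]{LV07}.
\item The average of $D$ independent random variables with values in $[-4,4]$ deviates from its mean by more than $t$ with probability at most $2\exp(-Dt^2/32)$ \citep{Ho63}.
\end{enumerate}

\section{The Energy Sharing Game with uncertain loads}\label{s:model}

The horizon consists of $D$ days with $m$ time steps each. Operation on different days is not linked, as happens when batteries return to a prescribed level every night.

Consider one day. The internal variables of user $i$ range over a compact set, which may include integrality constraints. They determine continuously its net injection $w_i\in\R^m$ and its benefit $f_i$. Any part of an injection or a withdrawal can be shared, and a unit shared at step $t$ earns the reward $2\lambda_t\ge0$. Thus a group of users shares the smaller of its total injection and its total withdrawal, which is $(\sum_i|w_{it}|-|\sum_iw_{it}|)/2$. Setting
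\[
\|w\|=\sum_{t=1}^m\lambda_t|w_t|,\qquad h_i=f_i+\|w_i\|,
\]
the benefit of the group is $\sum_ih_i-\|\sum_iw_i\|$. User $i$ is therefore described by the nonempty compact set $F_i$ of its feasible \emph{plans} $(w_i,h_i)$. The units of energy and money are chosen so that
\[
F_i\subset[-1,1]^m\times\R,\qquad \textstyle\sum_t\lambda_t\le1.
\]
Nothing else is assumed on $F_i$. All these data may depend on the day $d$, which is written as a superscript when needed.

Now an error $\xi_i^d\in[-1,1]^m$ is added to the injection of user $i$. The benefit of $S\subseteq U$ on day $d$ becomes
\begin{equation}\label{e:bd}
b^d(S)=\max\Big\{\sum_{i\in S}h_i-\Big\|\sum_{i\in S}(w_i+\xi^d_i)\Big\|:\ (w_i,h_i)\in F_i^d\Big\}.
\end{equation}
This is the effect of an error in the inflexible load of a user whose injection is not controllable. It is also its effect for any user when the reward equals the spread between the buying and selling prices of the grid. Indeed, in both cases the error changes $h_i$ only by a term that is independent of the plan and cancels in \eqref{e:v} below.

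\medskip
\noindent\textbf{Standing assumption.} \emph{The errors $\xi^d_{it}$ are independent. Each of them is identically zero or has a symmetric log-concave density supported in $[-1,1]$. Every component of every total error $\xi^d(U)$ has standard deviation at least $s>0$.}
\medskip

Notice that $n\ge s^2$. If all the errors are uniform on $[-\sigma,\sigma]$, one can take $s=\sigma\sqrt{n/3}$, which grows with the community however small $\sigma$ is. Since the sets $F_i^d$ are arbitrary, they can absorb the realization of common factors such as the weather.

Given a benefit function $b$ and admission fees $c_i\ge0$, the characteristic function is
\begin{equation}\label{e:v}
v(S\cup a)=b(S)-\sum_{i\in S}\big(b(i)+c_i\big)\qquad\text{if } S\subseteq U,\ |S|\ge2,
\end{equation}
and zero on all other coalitions. The \emph{realized game} has $b=\frac1D\sum_db^d$, and the \emph{ex ante game} has $b=\frac1D\sum_d\E\,b^d$. Every realized game is an ESG in the sense of \citet{BFFPP25}, with injections $w_i+\xi_i$ and benefits $h_i-\|w_i+\xi_i\|$.

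If $\bar h_i^d$ is the largest value of $h$ in $F_i^d$, the triangle inequality gives
\begin{equation}\label{e:incr}
|b^d(S)-b^d(S\setminus i)-\bar h_i^d|\le2\qquad\forall\, i\in S\subseteq U.
\end{equation}
Hence $\mu_i\le4-c_i$ when $n\ge3$. A fee above $4$ makes the core empty whatever the other data are, and we assume $c_i\in[0,4]$.

The next example shows that neither the errors nor a growing number of days can be dispensed with.

\begin{example}\label{ex:parity}
Let $m=\lambda_1=1$, $c_i=0$ and $F_i^d=\{(1,0),(-1,0)\}$ for all $i$ and $d$. Without errors, $v(S\cup a)=2\lfloor|S|/2\rfloor$. If $n$ is odd, then $\mu=0$ and the only core allocation gives everything to the aggregator. If $n$ is even, then $g(T)=2\lceil|T|/2\rceil$ and $\mu_i=2$. By \eqref{e:core}, $\eps^*=2/3$ and the least core is the single point where each user gets $2/3$.

Now let the errors be uniform on $[-\sigma,\sigma]$ with $\sigma=1/100$, so that $b^d(S)=-\operatorname{dist}(\xi^d(S),|S|+2\mathbb Z)$. For fixed $D$, the probability that $b^d(U)\ge-\sigma$ on all days tends to $\sigma^D>0$ as $n\to\infty$. On this event any two users of the realized game satisfy
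\[
g(\{i,j\})-\mu_i-\mu_j=b(U\setminus i)+b(U\setminus j)-b(U)-b(U\setminus\{i,j\})\le-2+8\sigma .
\]
Thus \eqref{e:bb} with $\eta\le1/2$ requires $|K|\ge n-1$.
\end{example}

From now on $\eta\in(0,1]$ is a tolerance, and
\begin{equation}\label{e:par}
\ell=\lceil160\,m^{3/2}/\eta\rceil,\qquad k_0=\lceil4\ell\ln\ell\rceil .
\end{equation}

\section{Marginal contributions and competitive profits}\label{s:marg}

This section concerns a single day. The index $d$ is omitted, except in $b^d$.

\subsection{Prices}

Let $P=\prod_t[-\lambda_t,\lambda_t]$, so that $-\|w\|=\min_{p\in P}p\cdot w$ and $|p|_1\le1$ on $P$. For $S\subseteq U$ and $z\in\R^m$ define
\begin{align*}
B_S(z)&=\max\{h(S)-\|z+w(S)\|:\ (w_i,h_i)\in F_i\}, & V_i(p)&=\max\{h+p\cdot w:\ (w,h)\in F_i\},\\
L_S(p,z)&=p\cdot z+\textstyle\sum_{i\in S}V_i(p), & \hat B_S(z)&=\min\{L_S(p,z):\ p\in P\}.
\end{align*}
Thus $b^d(S)=B_S(\xi(S))$, and the concave function $\hat B_S$ is the value of the Lagrangian dual. Both $B_S$ and $\hat B_S$ are $1$-Lipschitz for $\|\cdot\|$, hence for $|\cdot|_\infty$. Let $p_S(z)$ be the minimizer of $L_S(\cdot,z)$ with least Euclidean norm. It is a Borel function of $z$ and a supergradient of $\hat B_S$ at $z$. We abbreviate $p_S=p_S(\xi(S))$.

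The \emph{competitive profit} of user $i$ at price $p$ is $u_i(p)=V_i(p)+p\cdot\xi_i$, as in \citet{Ow75}. We have $L_S(p,\xi(S))=\sum_{i\in S}u_i(p)$ and $|u_i(p)-\bar h_i|\le2$. For $i\in S$ and $p,q\in P$, \eqref{e:incr} and the definitions give
\begin{equation}\label{e:four}
|b^d(S)-b^d(S\setminus i)-u_i(p)|\le4,\qquad|u_i(p)-u_i(q)|\le2|p-q|_1\le4 .
\end{equation}

The first lemma is a variant of the duality gap estimate of \citet{AE76}.

\begin{lemma}\label{l:gap}
$0\le\hat B_S(z)-B_S(z)\le2\sqrt m$ for all $S$ and $z$.
\end{lemma}

\begin{proof}
By the minimax theorem, $\hat B_S(z)$ is the optimal value of the problem defining $B_S(z)$ when each $F_i$ is replaced by its convex hull. By (F2), some optimal solution has at most $m+1$ plans outside their sets $F_i$. Replace each of them, independently, by a random point of $F_i$ whose mean is that plan. The means of $h(S)$ and $w(S)$ are unchanged, and each component of $w(S)$ has variance at most $m+1$. Hence the expected loss is at most $\sqrt{m+1}\le2\sqrt m$.
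\end{proof}

Call $S\subseteq U$ \emph{large} if $|U\setminus S|\le s^2/2$. The components of $\xi(S)$ are then independent with standard deviation at least $s/2$. By (F4) their densities have total variation at most $4/s$. Translating one component at a time, we get
\begin{equation}\label{e:shift}
|\E\,\chi(\xi(S)+x)-\E\,\chi(\xi(S))|\le\frac{4|x|_1}{s}\,\sup|\chi|
\end{equation}
for every $x\in\R^m$ and every bounded Borel function $\chi$. As a consequence, $\hat B_S$ is almost linear around a typical point, and almost optimal prices are close to $p_S$.

\begin{lemma}\label{l:price}
Let $S$ be large.
\begin{enumerate}[a)]
\item The function $\Delta(z)=\max_{|x|_\infty\le\ell}\,[\hat B_S(z)+p_S(z)\cdot x-\hat B_S(z+x)]$ satisfies $\E\,\Delta(\xi(S))\le4m\ell^2/s$.
\item If a random price $q\in P$ satisfies $\E[L_S(q,\xi(S))-\hat B_S(\xi(S))]\le\Gamma$, then $\E|u_i(q)-u_i(p_S)|\le8\sqrt{m\Gamma/s}$ for all $i$.
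\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf e_t$ be the $t$-th unit vector, and for $y>0$ put
\[
\delta_t(z,y)=2\hat B_S(z)-\hat B_S(z+y\mathbf e_t)-\hat B_S(z-y\mathbf e_t).
\]
Then $\delta_t(z,y)=\chi(z)-\chi(z+y\mathbf e_t)$, where $\chi(z)=\hat B_S(z)-\hat B_S(z-y\mathbf e_t)$ satisfies $|\chi|\le\lambda_ty$. By \eqref{e:shift},
\begin{equation}\label{e:second}
\textstyle\sum_t\E\,\delta_t(\xi(S),y)\le4y^2/s .
\end{equation}

\noindent a) The function $\Psi(x)$ in square brackets is convex and nonnegative. For $|x|_\infty\le\ell$,
\[
\Psi(x)\le\frac1m\sum_t\Psi(mx_t\mathbf e_t)\le\frac1m\sum_t\big[\Psi(m\ell\mathbf e_t)+\Psi(-m\ell\mathbf e_t)\big]=\frac1m\sum_t\delta_t(z,m\ell),
\]
and the claim follows from \eqref{e:second}.

\noindent b) Write $z=\xi(S)$, $p=p_S$ and $\zeta=L_S(q,z)-\hat B_S(z)$. We have
\[
\hat B_S(z\mp y\mathbf e_t)\le\hat B_S(z)+\zeta\mp yq_t,\qquad\hat B_S(z\pm y\mathbf e_t)\le\hat B_S(z)\pm yp_t .
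\]
Adding them gives $y|q_t-p_t|\le\zeta+\delta_t(z,y)$. Hence $\E|q-p|_1\le m\Gamma/y+4y/s$, whose infimum over $y$ is $4\sqrt{m\Gamma/s}$. It remains to apply \eqref{e:four}.
\end{proof}

\subsection{Few users can close the duality gap}

The gap in Lemma~\ref{l:gap} does not vanish as $s$ grows, and removing one user can change it by a fixed amount. The next lemma shows that, on average over a cube, the sum of these changes over any $k$ users is small compared with $k$. Let $X$ be uniform on $Q=[-\ell,\ell)^m$ and independent of the errors. The inner cube $Q^\circ=[-\ell+1,\ell-1)^m$ misses a fraction at most $m/\ell$ of $Q$.

\begin{lemma}\label{l:count}
Let $J$ be a set of $k\ge1$ indices, and let $G_j\subset[-1,1]^m\times\R_+$, $j\in J$, be nonempty and compact. Let $R_\emptyset:\R^m\to\R_+$ be $2$-Lipschitz for $|\cdot|_\infty$, and for $A\subseteq J$ put
\[
R_A(x)=\min\{\rho(A)+R_\emptyset(x+w(A)):\ (w_j,\rho_j)\in G_j,\ j\in A\}.
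\]
If $R_{J\setminus j}\le H$ on $Q$ for all $j\in J$, then
\[
\sum_{j\in J}\E\big[R_{J\setminus j}(X)-R_J(X)\big]\le Hm\Big(\ln(8\ell k^2)+\frac k\ell\Big)+1 .
\]
\end{lemma}

\begin{proof}
Round the vectors $w$ occurring in $G_j$ down to the lattice $\mathbb L=(4k^2)^{-1}\mathbb Z^m$. This gives a finite set $W_j\subset[-1,1]^m$. The cost of a point of $W_j$ is the infimum of $\rho$ over the pairs that are rounded to it. Define $\tilde R_A$ like $R_A$, using the rounded data. Rounding moves $w(A)$ by at most $1/(4k)$, so
\begin{equation}\label{e:round}
|\tilde R_A-R_A|\le1/(2k).
\end{equation}
Fix linear orders on $J$ and on each $W_j$. Let $(w_j(x))_{j\in J}$ be the lexicographically first minimizer for $\tilde R_J(x)$, and put
\[
\phi_j(x)=x+w_j(x),\qquad y_0(x)=x+\textstyle\sum_{j\in J}w_j(x).
\]
The tuple $(w_i(x))_{i\ne j}$ is the lexicographically first minimizer for $\tilde R_{J\setminus j}(\phi_j(x))$. Otherwise, substituting that minimizer would give a cheaper solution for $\tilde R_J(x)$, or an equally cheap and earlier one. This has two consequences. First, $\phi_j(x)$ determines both $(w_i(x))_{i\ne j}$ and $y_0(x)$. Second, since costs are nonnegative, $\tilde R_J(x)\ge\tilde R_{J\setminus j}(\phi_j(x))$, and \eqref{e:round} gives
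\begin{equation}\label{e:transport}
R_J(x)\ge R_{J\setminus j}(\phi_j(x))-1/k .
\end{equation}

Let $\Omega$ be the intersection of $Q$ with a coset of $\mathbb L$, so that $|\Omega|=(8\ell k^2)^m$. Let $Y$ be the set of tuples $(y_0(x),(w_j(x))_{j\in J})$ with $x\in\Omega$. A tuple determines $x$, hence $|Y|=|\Omega|$. By the first consequence, $|Y_{-j}|\le|\phi_j(\Omega)|$ for $j\in J$. Since $|Y_{-0}|\le|\Omega|$, (F3) yields $|\Omega|^{k-1}\le\prod_{j\in J}|\phi_j(\Omega)|$. Using $1-t\le\ln(1/t)$, we obtain
\begin{equation}\label{e:inj}
\sum_{j\in J}\Big(1-\frac{|\phi_j(\Omega)|}{|\Omega|}\Big)\le\ln|\Omega|=m\ln(8\ell k^2).
\end{equation}
Moreover, $\phi_j$ maps $\Omega\cap Q^\circ$ into $\Omega$, and $|\Omega\setminus Q^\circ|\le|\Omega|m/\ell$. Therefore
\[
|\Omega\setminus\phi_j(\Omega)|\le|\Omega|-|\phi_j(\Omega)|+|\Omega|m/\ell .
\]
Now sum \eqref{e:transport} over $x\in\Omega$. The function $R_{J\setminus j}$ is nonnegative, and each point of $\Omega\cap\phi_j(\Omega)$ occurs at least once on the right-hand side. Hence
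\[
\frac1{|\Omega|}\sum_{x\in\Omega}\big[R_{J\setminus j}(x)-R_J(x)\big]\le H\,\frac{|\Omega\setminus\phi_j(\Omega)|}{|\Omega|}+\frac1k\le H\Big(1-\frac{|\phi_j(\Omega)|}{|\Omega|}+\frac m\ell\Big)+\frac1k .
\]
Summing over $j$, applying \eqref{e:inj} and averaging over the cosets completes the proof.
\end{proof}

For $i\in S$, consider the expected difference between contribution and competitive profit,
\[
\gamma_i(S)=\E\big[b^d(S)-b^d(S\setminus i)-u_i(p_S)\big].
\]

\begin{proposition}\label{p:marg}
Suppose $s\ge4\sqrt m\,\ell^2$ and $|U\setminus S|+1\le s^2/2$. Then
\begin{enumerate}[a)]
\item $\gamma_i(S)\ge-\eta/8$ for all $i\in S$;
\item $\sum_{j\in J}\gamma_j(S)\le k_0\,\eta/8$ for all $J\subseteq S$ with $|J|=k_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $Z=\xi(S)$, $Z'=\xi(S\setminus i)$ and $\psi_i=B_S-B_{S\setminus i}$, and notice that $|\psi_i-\bar h_i|\le1$. We have
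\[
\gamma_i(S)=\E[\psi_i(Z)-V_i(p_S)]+\E[B_{S\setminus i}(Z)-B_{S\setminus i}(Z')]-\E[p_S(Z)\cdot\xi_i].
\]
Both $S$ and $S\setminus i$ are large, so \eqref{e:shift} applies to $Z$ and $Z'$. Given $\xi_i\in\{x,-x\}$, by symmetry the second expectation equals $\frac12\E[\chi(Z')-\chi(Z'-x)]$, where $\chi(z)=B_{S\setminus i}(z+x)-B_{S\setminus i}(z)$. Its absolute value is thus at most $2m/s$. Conditioning on $\xi_i$ shows that the third expectation is within $4m/s$ of $\E[p_S(Z')\cdot\xi_i]=0$. Finally, $\E\,\psi_i(Z)$ is within $4m\ell/s$ of $\E\,\psi_i(Z+X)$. Altogether,
\begin{equation}\label{e:reduce}
\big|\gamma_i(S)-\E[\psi_i(Z+X)-V_i(p_S)]\big|\le10m\ell/s\le\eta/64 .
\end{equation}

Now condition on $Z=z$ and write $p=p_S(z)$. For $A\subseteq S$ define
\[
r_A(x)=L_A(p,z+x)-B_A(z+x).
\]
These functions are nonnegative and $2$-Lipschitz for $|\cdot|_\infty$, and
\begin{equation}\label{e:psi}
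\psi_i(z+x)-V_i(p)=r_{S\setminus i}(x)-r_S(x).
\end{equation}
For $j\notin A$ we have $B_{A\cup j}(z)=\max_{(w,h)\in F_j}[h+B_A(z+w)]$ for all $z$, and therefore
\begin{equation}\label{e:rec}
r_{A\cup j}(x)=\min_{(w,h)\in F_j}\big[\rho_j(w,h)+r_A(x+w)\big],\qquad\rho_j(w,h)=V_j(p)-h-p\cdot w\ge0 .
\end{equation}
Lemma~\ref{l:gap} gives $r_S\le\Delta(z)+2\sqrt m$ on $Q$, and the left-hand side of \eqref{e:psi} is at most $2$. Hence $r_S$ and all the $r_{S\setminus i}$ are bounded on $Q$ by $H(z)=\Delta(z)+2\sqrt m+2$. By Lemma~\ref{l:price} a) and \eqref{e:par},
\begin{equation}\label{e:H}
m\,\E H(Z)\le5m^{3/2}\le\eta\ell/32 .
\end{equation}

\noindent a) Take a plan with $\rho_i(w,h)=0$. Then $r_S(x)\le r_{S\setminus i}(x+w)$ by \eqref{e:rec}, and $Q^\circ+w\subseteq Q$. Using this inequality on $Q^\circ$ and $r_S\le H(z)$ on $Q\setminus Q^\circ$, we get
\[
\E[r_{S\setminus i}(X)-r_S(X)]\ge-H(z)m/\ell .
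\]
By \eqref{e:reduce}, \eqref{e:psi} and \eqref{e:H}, $\gamma_i(S)\ge-\eta/32-\eta/64$.

\noindent b) Apply Lemma~\ref{l:count} with $R_\emptyset=r_{S\setminus J}$ and $G_j=\{(w,\rho_j(w,h)):(w,h)\in F_j\}$. By \eqref{e:rec}, $R_A=r_{(S\setminus J)\cup A}$. Since $\ell\ge160$ we have $k_0\le\ell^2$, so $\ell\ln(8\ell k_0^2)\le6\ell\ln\ell\le3k_0/2$. Therefore \eqref{e:reduce}, \eqref{e:psi} and \eqref{e:H} give
\[
\sum_{j\in J}\gamma_j(S)\le\frac\eta{32}\Big(\frac{3k_0}2+k_0\Big)+1+\frac{k_0\eta}{64}=\frac{3k_0\eta}{32}+1\le\frac{k_0\eta}8,
\]
where the last step uses $k_0\eta\ge32$.
\end{proof}

Both inequalities are preserved by averaging over the days. Hence the averages $\bar\gamma_i(S)=\frac1D\sum_d\gamma^d_i(S)$ are all at least $-\eta/8$, and fewer than $k_0$ of them exceed $\eta/8$.

\section{The structure of large communities}\label{s:struct}

\begin{definition}
Let $k\ge k_0$. The game is \emph{$(\eta,k)$-regular} with \emph{exceptional set} $K_0\subseteq U$ if $|K_0|<k_0$, it is an $(\eta,K)$-big-boss game for every $K\supseteq K_0$ with $|K|\le k$, and
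\begin{equation}\label{e:sum}
|\mu(U)-v(N)|\le\eta n .
\end{equation}
\end{definition}

The following deterministic criterion will be used both without and with investments.

\begin{lemma}\label{l:crit}
Let $v$ be given by \eqref{e:v}. Let $\Pi\in\R^U$, $G\ge0$ and $k\ge k_0$, and suppose that $k_1=k+2(G+4k+4)/\eta$ is at most $n-2$. Put $\Phi_i(S)=b(S)-b(S\setminus i)-\Pi_i$ for $i\in S$. Assume that
\begin{enumerate}[(i)]
\item $b(S)\le\Pi(S)$ and $|\Phi_i(S)|\le4$ for all $i\in S\subseteq U$, and $b(U)\ge\Pi(U)-G$;
\item $\Phi_i(S)\ge-\eta/2$ whenever $i\in S$ and $|U\setminus S|\le k_1$;
\item the set $K_0=\{i:\Phi_i(U)>\eta/2\}$ has fewer than $k_0$ elements.
\end{enumerate}
Then the game is $(\eta,k)$-regular with exceptional set $K_0$.
\end{lemma}

\begin{proof}
Put $\pi_i=\Pi_i-b(i)-c_i$, so that $\mu_i=\pi_i+\Phi_i(U)$. Fix $K\supseteq K_0$ with $|K|\le k$ and $T\subseteq U$, and let $A=T\cap K$. Since $\pi_i\ge\mu_i-\eta/2$ outside $K$, \eqref{e:bb} follows from
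\begin{equation}\label{e:goal}
v(N\setminus A)-v(N\setminus T)\ge\pi(T\setminus K)-\eta|T\setminus K|/2 .
\end{equation}
If $|T|\le k_1$, remove the users of $T\setminus K$ one at a time. At least two users always remain, so \eqref{e:v} and (ii) give \eqref{e:goal}.

If $|T|>k_1$, we use (i). It gives $v(N\setminus A)\ge\pi(U\setminus A)-G-4k$. It also gives $v(N\setminus T)\le\pi(U\setminus T)+4$, where the term $4$ covers the case of a single remaining user $j$, since $\pi_j\ge-c_j\ge-4$. Then \eqref{e:goal} holds because $G+4k+4=\eta(k_1-k)/2\le\eta|T\setminus K|/2$.

Finally, $|\mu(U)-\pi(U)|\le\eta n/2+4k$ and $|\pi(U)-v(N)|\le G$. Since $G+4k\le\eta n/2$, \eqref{e:sum} follows.
\end{proof}

A community is called \emph{replicated} if its users split into classes of at least $k_0$ members with the same plans and the same error distributions. Fees and realized errors may differ within a class.

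\subsection{Games without investments}

In the realized game let $\Pi_i=\frac1D\sum_du^d_i(p^d_U)$ be the average profit of user $i$ at the prices of the grand coalition. In the ex ante game let $\Pi_i$ be the expectation of this quantity. In either case put
\begin{equation}\label{e:K0}
K_0=\{i\in U:\ b(U)-b(U\setminus i)>\Pi_i+\eta/2\}.
\end{equation}

\begin{theorem}\label{t:main}
There is an absolute constant $\kappa$ such that the following statements hold whenever $k\ge k_0$ and
\[
s\ge\kappa\,\big(m^{7/2}\eta^{-2}+mk\,\eta^{-3}\big).
\]
\begin{enumerate}[a)]
\item For every $D$, the ex ante game is $(\eta,k)$-regular with exceptional set \eqref{e:K0}.
\item If $0<\alpha<1$ and $D\ge\kappa k\eta^{-3}\ln(n/\alpha)$, then with probability at least $1-\alpha$ the realized game is $(\eta,k)$-regular with exceptional set \eqref{e:K0}.
\item If the community is replicated, then a) and b) hold with the further conclusion $K_0=\emptyset$.
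\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l:crit} with $G=2\sqrt m$. Since $G+4\le k$, we have $k_1\le11k/\eta$. For $\kappa$ large enough, the assumption on $s$ gives
\[
s\ge4\sqrt m\,\ell^2,\qquad s\ge2^{14}mk_1/\eta^2,\qquad k_1+2\le s^2/2\le n .
\]
Condition (i) holds for every realization, by weak duality, \eqref{e:four} and Lemma~\ref{l:gap}. Hence it holds in expectation too.

Let $\Phi_i(S)$ refer to the realized game, so that the corresponding quantity of the ex ante game is $\E\,\Phi_i(S)$. Suppose $|U\setminus S|\le k_1$. On each day $p_U$ minimizes $\sum_{j\in U}u_j$, hence
\[
\sum_{j\in S}[u_j(p_U)-u_j(p_S)]\le\sum_{j\notin S}[u_j(p_S)-u_j(p_U)]\le4k_1 .
\]
Lemma~\ref{l:price} b) gives $\E|u_i(p_U)-u_i(p_S)|\le8\sqrt{4mk_1/s}\le\eta/8$. By Proposition~\ref{p:marg},
\begin{equation}\label{e:mean}
\E\,\Phi_i(S)\ge\bar\gamma_i(S)-\eta/8\ge-\eta/4 .
\end{equation}
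Moreover, $\E\,\Phi_i(U)=\bar\gamma_i(U)$, and the set $K^*=\{i:\bar\gamma_i(U)>\eta/8\}$ has fewer than $k_0$ elements.

\noindent a) Condition (ii) follows from \eqref{e:mean}, and (iii) from $K_0\subseteq K^*$.

\noindent b) Each $\Phi_i(S)$ is an average of $D$ independent variables in $[-4,4]$. There are at most $n^{2k_1+1}$ pairs $(i,S)$ with $|U\setminus S|\le k_1$. By (F5), all the corresponding $\Phi_i(S)$ are within $\eta/4$ of their means, except with probability at most $2n^{2k_1+1}\exp(-D\eta^2/512)$. This is at most $\alpha$ for $\kappa$ large enough. Outside this event, \eqref{e:mean} gives (ii), and again $K_0\subseteq K^*$.

\noindent c) By symmetry, $\bar\gamma_i(U)$ is constant on each class. Hence $K^*$ is a union of classes with fewer than $k_0$ elements in total, so it is empty.
\end{proof}

Without replication the exceptional users cannot be avoided, and they can make the leave-one-out bound $\eps^*\le\min\{v(N)/|N|,\min_i\mu_i/2\}$ of \citet{BFFPP25} strict.

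\begin{example}\label{ex:except}
Consider the ex ante game with $m=D=\lambda_1=1$ and no fees. User $j\in\{1,2,3\}$ has plans $(0,0)$ and $(2^{-j},0)$ and no error. Every other user has plans $(\pm1/2,0)$ and $(w,-1/16)$ for all $|w|\le1$, and an error uniform on $[-1/4,1/4]$. The stand-alone benefits are $0$ and $-1/16$, respectively.

Let $S$ contain $r$ of the first three users and many of the others. Then $-b^1(S)$ is the smaller of $1/16$ and the distance from $\xi(S)$ to a set of period $1$. This set has $2^r$ points per period, at least $1/8$ apart. As $|S|\to\infty$, $\xi(S)$ becomes uniform modulo $1$, so $b(S)\to-1/16+2^r/256$. Thus, as $n\to\infty$, $\mu_i\to1/64$ for the first three users and $\mu_i\to1/16$ for the others, and the leave-one-out bound tends to $8/1024$. However, \eqref{e:core} gives $\eps^*\le g(\{1,2,3\})/4$, which tends to $7/1024$.
\end{example}

\subsection{Games with investments}

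The purchase of panels and batteries links all the days, and the best purchase depends on the coalition \citep{FFP21}. Suppose that user $i$ selects its equipment $\theta_i$ from a finite set before the errors are known. Its plans then lie in $F_i^d(\theta_i)$, with the investment cost included in $h$. The errors do not depend on the equipment. Let $b_\theta$ be the ex ante benefit function for fixed $\theta=(\theta_i)_{i\in U}$. The \emph{game with investments} is given by \eqref{e:v} with $b(S)=\max_\theta b_\theta(S)$. In a replicated community, the users of a class are also required to have the same investment options.

\begin{theorem}\label{t:invest}
Given $m$, $D$, $\eta$, $k\ge k_0$ and $\Lambda\ge1$, there is $s_0$ with the following property. If $s\ge s_0$ and every component of every $\xi^d(U)$ has standard deviation in $[s,\Lambda s]$, then the game with investments is $(\eta,k)$-regular. If the community is replicated, the exceptional set can be taken empty.
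\end{theorem}

\begin{proof}
Let $\tau=\eta^3/(2^{17}m)$. We first construct prices whose duality gap is small compared with $s$. Clip each component of $Z^d=\xi^d(U)$ at $\pm\Lambda^2s/\tau$ and round it to the nearest multiple of $\tau s$. The resulting vector $\tilde Z^d$ takes at most $I=(2\Lambda^2/\tau^2+3)^m$ values. Since $(|z|-y)_+\le z^2/(4y)$, we have $\E\|Z^d-\tilde Z^d\|\le\tau s$.

Replace $Z^d$ by $\tilde Z^d$ in the definition of $b(U)$. The optimal value changes by at most $\tau s$, and the new problem has the form of $B_U(z)$ in dimension at most $mDI$. Its coordinates are the triples $(d,\omega,t)$, where $\omega$ is a value of $\tilde Z^d$. Such a coordinate has weight $\lambda^d_t\Pr(\tilde Z^d=\omega)/D$ and offset $\omega_t$. A plan consists of one $\theta_i$ and one element of $F^d_i(\theta_i)$ for each $(d,\omega)$, and its benefit is the average of their benefits with weights $\Pr(\tilde Z^d=\omega)/D$. Write an optimal dual solution as $q^d_t(\omega)\Pr(\tilde Z^d=\omega)/D$ with $q^d(\omega)\in P^d$, and put $q^d=q^d(\tilde Z^d)$. Define
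\[
\Pi_i(\theta_i)=\frac1D\sum_d\E\,u^d_i(q^d;\theta_i),\qquad\Pi_i=\max_{\theta_i}\Pi_i(\theta_i),
\]
where $u_i^d(\cdot\,;\theta_i)$ is the profit with equipment $\theta_i$. The optimal dual value differs from $\Pi(U)$ by $\frac1D\sum_d\E[q^d\cdot(\tilde Z^d-Z^d)]$, hence by at most $\tau s$. For large $s$, Lemma~\ref{l:gap} thus gives
\[
\Pi(U)-b(U)\le2\tau s+2\sqrt{mDI}\le3\tau s .
\]

We apply Lemma~\ref{l:crit} with $G=3\tau s$. For large $s$ we have $k_1\le7\tau s/\eta$, $k_1+2\le s^2/2$ and $s\ge4\sqrt m\,\ell^2$. For each $\theta$, weak duality and \eqref{e:four} give
\[
b_\theta(S)\le\sum_{j\in S}\Pi_j(\theta_j),\qquad|b_\theta(S)-b_\theta(S\setminus i)-\Pi_i(\theta_i)|\le4 .
\]
Since $b_\theta(S\setminus i)$ does not depend on $\theta_i$, maximizing over $\theta$ completes the proof of (i).

For (ii), let $i\in S$ and $|U\setminus S|\le k_1$. Choose $\theta$ such that $b_\theta(S\setminus i)=b(S\setminus i)$ and $\Pi_i(\theta_i)=\Pi_i$. By (i), for large $s$,
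\begin{equation}\label{e:near}
\sum_{j\in S}\Pi_j(\theta_j)-b_\theta(S)\le\Pi(S\setminus i)-b(S\setminus i)+4\le G+4k_1+8\le32\tau s/\eta .
\end{equation}
Consider the community with fixed equipment $\theta$. Since $\hat B_S\ge B_S$, the left-hand side of \eqref{e:near} bounds the average over the days of $\E[L_S(q^d,\xi^d(S))-\hat B_S(\xi^d(S))]$. Lemma~\ref{l:price} b) and the concavity of the square root give, for every $j\in S$,
\begin{equation}\label{e:close}
\Big|\Pi_j(\theta_j)-\frac1D\sum_d\E\,u^d_j(p^d_S;\theta_j)\Big|\le8\sqrt{32m\tau/\eta}=\eta/8 .
\end{equation}
By Proposition~\ref{p:marg} a), $b(S)-b(S\setminus i)\ge b_\theta(S)-b_\theta(S\setminus i)\ge\Pi_i-\eta/4$.

For (iii), take $S=U$ and $\theta$ optimal for $U$. The left-hand side of \eqref{e:near} is now at most $G$, so \eqref{e:close} holds again. Hence
\[
b(U)-b(U\setminus j)\le b_\theta(U)-b_\theta(U\setminus j)\le\Pi_j+\eta/8+\bar\gamma_j(U),
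\]
where $\bar\gamma_j(U)$ is computed for this $\theta$. By Proposition~\ref{p:marg} b), $|K_0|<k_0$. In a replicated community, $\Pi_j$ and $b(U\setminus j)$ are constant on each class, so $K_0$ is empty.
\end{proof}

\section{The least core and the nucleolus}\label{s:lc}

This section and the next one are deterministic and rest on the following assumption.

\medskip
\noindent\textbf{(A)} \emph{The game is an $(\eta,K)$-big-boss game with $K\ne U$, and $\mu_i\ge4\eta$ for all $i\notin K$.}
\medskip

For the regular games of Theorems~\ref{t:main} and~\ref{t:invest}, (A) holds with $|K|\le k$ as soon as at most $k-k_0$ users have $\mu_i<4\eta$. It is enough to add these users to $K_0$.

Define the \emph{residual game} on $K\cup\{a\}$ by $v_K(S)=v(S\cup(U\setminus K))$. In this game the contribution of $A\subseteq K$ is again $g(A)$. Let $\eps_K$ be its least core value, and let $x_K$ denote the restriction of $x$ to $K$. If $K=\emptyset$, then $\eps_K=+\infty$ and conditions on $x_K$ are void.

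\begin{theorem}\label{t:lc}
Suppose (A) holds. Whether the game is balanced or not,
\begin{enumerate}[a)]
\item $\eps^*=\min\{\eps_K,\ \min_{i\notin K}\mu_i/2\}$;
\item the least core contains every $x$ such that $x_K\in C_{\eps^*}(v_K)$ and $\eps^*_+\le x_i\le\mu_i-\max\{\eps^*,2\eta\}$ for all $i\notin K$;
\item if $\eps^*\ge2\eta$, then $C_{\eps^*}(v)=C_{\eps^*}(v_K)\times\prod_{i\notin K}[\eps^*,\mu_i-\eps^*]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps$ be the right-hand side in a). Keeping in \eqref{e:core} only the subsets of $K$ and the singletons shows that $\eps^*\le\eps$, and that the least core is contained in the product in c).

Take $x$ as in b), with $\eps$ in place of $\eps^*$. Such a vector exists because $\eps\le\eps_K$ and $\max\{\eps,2\eta\}\le\mu_i/2$ for $i\notin K$. Since $\max\{\eps,2\eta\}\ge\eta+\eps_+/2$, inequality \eqref{e:bb} gives, for $T\ne\emptyset$ and $A=T\cap K$,
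\[
x(T)\ge x(A)+|T\setminus K|\,\eps_+,\qquad g(T)-x(T)\ge g(A)-x(A)+|T\setminus K|\,\eps_+/2 .
\]
Both right-hand sides are at least $\eps$ if $A\ne\emptyset$, and also if $A=\emptyset$ and $|T|\ge2$. In the remaining case $T=\{i\}$ with $i\notin K$, and $\eps\le x_i\le\mu_i-\eps$ holds by construction. Hence $x\in C_\eps(v)$, which proves a) and b). If $\eps^*\ge2\eta$, the set described in b) is the product in c).
\end{proof}

For the nucleolus we use the characterization \eqref{e:ker} below. It is due to \citet{AF97}, and its short proof is included for completeness.

\begin{theorem}\label{t:nuc}
Suppose (A) holds and the game is balanced. Then its nucleolus $\nu$ satisfies:
\begin{enumerate}[a)]
\item $\nu_K$ is the vector of users' payoffs in the nucleolus of $v_K$;
\item $\nu_i=\frac12\min\{g(A\cup i)-\nu(A):A\subseteq K\}$ for all $i\notin K$;
\item $\mu_i-(\eta-\eps^*)_+\le2\nu_i\le\mu_i$ for all $i\notin K$. In particular, if $\eps^*\ge\eta$ then $\nu_i=\mu_i/2$ for all $i\notin K$.
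\end{enumerate}
\end{theorem}

\begin{proof}
Since $\nu\ge0$, the largest value of $v(S)-\nu(S)$ over the coalitions containing $i$ but not $a$ is $-\nu_i$. For the coalition $N\setminus T$ this quantity equals $\nu(T)-g(T)$. By (F1), $\nu$ solves
\begin{equation}\label{e:ker}
x_i=\min\{g(T)-x(T):\ i\in T\subseteq U\}\qquad\forall\,i\in U .
\end{equation}
This system has at most one solution. Indeed, given two distinct solutions $x$ and $x'$, choose $i$ with $x_i\ne x'_i$ and $\min\{x_i,x_i'\}$ smallest, say $x_i<x'_i$. Let $T$ attain the minimum for $x_i$. Every $j\in T$ has $x_j\le g(T)-x(T)=x_i$, so $x'_j\ge x_j$ by the choice of $i$. Then $x'_i\le g(T)-x'(T)\le x_i$, a contradiction.

Taking $T=\{i\}$ in \eqref{e:ker} gives $\nu_i\le\mu_i/2$. Put $e(T)=g(T)-\nu(T)$, which is at least $\eps^*\ge0$ for $T\ne\emptyset$. By \eqref{e:bb},
\begin{equation}\label{e:exc}
e(T)\ge e(T\cap K)+\sum_{j\in T\setminus K}(\mu_j-\eta-\nu_j),
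\end{equation}
and each term of the sum is at least $\mu_j/2-\eta\ge\eta$.

\noindent a) By \eqref{e:exc}, for $i\in K$ the minimum in \eqref{e:ker} is attained by a subset of $K$. Thus $\nu_K$ solves the system \eqref{e:ker} of the game $v_K$. This game is balanced by Theorem~\ref{t:lc} a), so its nucleolus is the unique solution of that system.

\noindent b) Let $i\in T\setminus K$. If $|T\setminus K|\ge2$, then \eqref{e:exc} gives $e(T)\ge\mu_i-\nu_i=e(\{i\})$. Hence $\nu_i=\min_{A\subseteq K}e(A\cup i)$, which is the claim.

\noindent c) In b), the set $A=\emptyset$ gives the value $\mu_i$. By \eqref{e:bb}, any other $A$ gives at least $e(A)+\mu_i-\eta\ge\mu_i-(\eta-\eps^*)$.
\end{proof}

In replicated communities the residual game disappears and the leave-one-out coalitions determine everything.

\begin{corollary}\label{c:rep}
Consider an $(\eta,k)$-regular game with empty exceptional set, as provided by Theorem~\ref{t:main} c) and Theorem~\ref{t:invest}. If $\mu_i\ge4\eta$ for all users, then the game is balanced and
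\[
\eps^*=\frac12\min_{i\in U}\mu_i,\qquad C_{\eps^*}(v)=\prod_{i\in U}[\eps^*,\mu_i-\eps^*],\qquad\nu_i=\frac{\mu_i}2\quad\forall\,i\in U .
\]
\end{corollary}

\begin{proof}
Assumption (A) holds with $K=\emptyset$, and Theorem~\ref{t:lc} a) gives the first formula. Hence $\eps^*\ge2\eta$, so Theorem~\ref{t:lc} c) and Theorem~\ref{t:nuc} c) apply.
\end{proof}

\section{Aggregator's shares}\label{s:agg}

Let $m_a$ and $M_a$ be the smallest and largest payoffs of the aggregator in the least core. For balanced games, \citet{BFFPP25} prove that $M_a=v(N)-n\eps^*$ and
\begin{equation}\label{e:lb}
m_a\ge v(N)+n\eps^*-\mu(U).
\end{equation}
For large communities this bound turns out to be exact, or nearly so.

\begin{theorem}\label{t:agg}
Consider a balanced ESG of Section~\ref{s:model} or Section~\ref{s:struct} that satisfies (A) and \eqref{e:sum}. Then
\begin{enumerate}[a)]
\item if $\eps^*\ge2\eta$, then $m_a=v(N)-\sum_{i\notin K}(\mu_i-\eps^*)-\max\{x(K):x\in C_{\eps^*}(v_K)\}$. In particular, \eqref{e:lb} is an equality if $K=\emptyset$;
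\item $|m_a-n\eps^*|\le3\eta n+4|K|$;
\item $|\nu_a-v(N)/2|\le\eta n+2|K|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Balancedness gives $\mu_i\ge0$. Moreover, \eqref{e:incr} gives $\mu_i\le4$, after maximizing over the equipment if there are investments.

\noindent a) It follows from Theorem~\ref{t:lc} c). If $K=\emptyset$, then $\eps^*\ge2\eta$ holds by Theorem~\ref{t:lc} a).

\noindent b) The lower bound on $m_a$ follows from \eqref{e:lb} and \eqref{e:sum}. By Theorem~\ref{t:lc} b), some $x$ in the least core has $x_i\ge\mu_i-\eps^*-2\eta$ outside $K$, while $x_i\ge0\ge\mu_i-\eps^*-4$ on $K$. Hence $m_a\le v(N)-\mu(U)+n\eps^*+2\eta n+4|K|$, and \eqref{e:sum} gives the upper bound.

\noindent c) The difference $\mu_i/2-\nu_i$ lies in $[0,\eta/2]$ outside $K$ by Theorem~\ref{t:nuc} c), and in $[0,2]$ on $K$. It remains to sum over $i$ and use \eqref{e:sum}.
\end{proof}

In Theorems~\ref{t:main} and~\ref{t:invest} we have $n\ge k_1\ge8k/\eta$, so the errors in b) and c) are $O(\eta n)$. Therefore, along any sequence of such games with $\eta\to0$ and $v(N)/n$ bounded away from zero, $\nu_a/v(N)\to1/2$. This applies to the ex ante games of Example~\ref{ex:parity}, where $\mu_i\to1-\sigma/2$. There the errors replace the oscillation between $1/3$ and $1$ by the limit $1/2$.

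\begin{remark}
Without fees, one conclusion needs no assumption on the marginal contributions. The function $b$ is superadditive, so the game is monotonic. Given a regular game, put $x_i=(\mu_i-\eta)_+$ outside $K_0$ and $x_i=0$ on $K_0$. For $T'=\{i\in T:x_i>0\}$ we get $g(T)\ge g(T')\ge x(T')=x(T)$. Hence $x$ is in the core, and by \eqref{e:sum} it leaves the aggregator at most $2\eta n+4k_0$. Without errors the aggregator may have to receive everything, as Example~\ref{ex:parity} shows.
\end{remark}

\section{Computation of the least core and the nucleolus}\label{s:algo}

Consider a regular game provided by Theorem~\ref{t:main} in which at most $k-k_0$ users have $\mu_i<4\eta$. The previous results lead to the following exact procedure.
\begin{enumerate}[1.]
\item Compute $v(N)$, the $n$ values $v(N\setminus i)$, and the profits $\Pi_i$ at the dual prices of the grand coalition.
\item Let $K$ consist of the users in \eqref{e:K0} and those with $\mu_i<4\eta$.
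\item Compute $g(A)$ for all $A\subseteq K$, and solve the linear program \eqref{e:core} of the residual game. Theorem~\ref{t:lc} gives $\eps^*$ and an allocation in the least core.
\item If $\eps^*\ge0$, compute the nucleolus of the residual game and extend it by Theorem~\ref{t:nuc}.
\end{enumerate}
Steps 1--3 evaluate at most $n+2^k$ coalitions out of the $2^n$ that contain the aggregator, and $k$ does not depend on $n$. Step 4 needs no further coalition if $\eps^*\ge\eta$, and at most $n2^k$ otherwise. When $\eps^*\ge2\eta$, the least core is described by at most $2n+2^{k+1}$ inequalities. A fairness criterion, such as those of \citet{FBFPP25}, can then be optimized over it without row generation. These bounds count coalitions: the worth of a single coalition may still be the value of a hard mixed-integer program.

\section{Conclusions}

Small independent errors in the loads give large energy communities the structure of a big-boss game, up to a small loss per user and boundedly many exceptional users, even when the daily problems of the users are nonconvex. When all but boundedly many marginal contributions exceed a positive threshold, this yields exact formulas for the least core value and, in the balanced case, for the nucleolus, which splits the benefit asymptotically evenly between the aggregator and the users.

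Corollary~\ref{c:rep} gives a setting in which the leave-one-out heuristic of \citet{BFFPP25} is provably exact. It does not cover their test instances, since our thresholds are far too large. Finding the true thresholds remains open, as does the extension to nonlinear rewards and to storage carried over from one day to the next.

\end{document}
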